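\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\floatname{algorithm}{Protocol}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{Non-Interactive Secure Computation of Finite-State Controllers: A Characterization of Error-Free Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which finite-state controllers can be run forever on secret-shared measurements by servers that never communicate with each other.
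We consider $M$ semi-honest servers, perfect privacy against any $\tau$ of them, a memoryless sensor and actuator, and error-free outputs.
We assign to every finite-state controller a computable degree $d\in\{1,2,\dots,\infty\}$ and prove that it can be run with messages of bounded length to the actuator if and only if $M>\tau d$.
The converse covers every sharing scheme and any amount of auxiliary input from the sensor, whereas Shamir sharing and finite-state servers attain the bound.
For controllers that contain no latch, fewer servers force communication linear in time, even if interaction and errors are allowed.
For two servers, we further prove that the optimal message length of every finite-state controller is bounded, logarithmic, or linear in time, with lower bounds holding at infinitely many times, and that additive sharing with linear computation always attains the optimal order.
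Examples include chained-form systems, saturated integrators, and fixed-point truncation.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontrol} systems increasingly rely on computers that their operators do not own, and the measurements sent to these computers can reveal much about the plant.
Encrypted control addresses this concern by evaluating the control law on protected data~\cite{Kogiso,Survey}.
When the data are split among several servers by secret sharing, the protection needs no computational assumption.

Dynamic controllers are the difficult case because their state is updated an unlimited number of times.
With homomorphic encryption, this difficulty led to controllers with an integer state matrix~\cite{Cheon}, which are obtained by re-encrypting control inputs~\cite{Kim23} or by approximating the given controller~\cite{FIR,Kim21}.
With secret sharing, static linear and polynomial laws were treated in~\cite{DarupJager,Schlor}.
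Teranishi and Tanaka~\cite{TT} then showed that two servers can run a stabilizing linear controller forever, without state decryption or re-encryption.
Their client keeps no state and only supplies fresh shares and auxiliary inputs.
However, the servers exchange messages at every step to multiply and truncate shares.
For static laws, the exchange was later reduced to one round with a lighter client under a lattice assumption~\cite{Teranishi26}.

A link between the servers adds delay to the loop and connects the very parties that must not collude.
It is therefore important to know which controllers need it.
Linear recursions modulo an integer do not, and with more servers Shamir sharing~\cite{Shamir} also supports polynomials of low degree.
Dolev, Gilboa, and Li~\cite{DGL} used this fact to evaluate special families of automata on shared streams without communication.
Such constructions leave open whether another sharing scheme, or more help from the client, could also handle truncation, saturation, or switching.

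In this paper, we settle this question for all finite-state controllers, under perfect privacy and error-free operation with a memoryless sensor and actuator.
The results are the following.

\begin{itemize}
\item
We find the exact number of non-communicating servers required to run a controller $\phi$ with bounded messages to the actuator.
It is $\tau\deg\phi+1$, where $\tau$ is the collusion threshold and $\deg\phi$ is the least order of a Volterra representation of $\phi$ modulo an integer.
The degree is computable, and no number of servers suffices when it is infinite (Theorem~\ref{thm:main} and Corollary~\ref{cor:degree}).

\item
We show that there are only two obstructions.
One is a latch, that is, an input pattern with an irreversible effect.
The other is a product of too many measurements hidden in a finite group attached to the controller.
The latter forces communication linear in time even for protocols that interact and err.

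\item
For two servers, we prove that the optimal message length is bounded, logarithmic, or linear in time, and that additive sharing with linear computation is of optimal order in each case (Theorem~\ref{thm:tri}).
With bounded messages, two servers can run nothing other than a linear, possibly time-varying, system modulo an integer between two memoryless maps (Theorem~\ref{thm:linear}).
\end{itemize}

These results concern the growth of communication with time.
The constants depend on the controller and can be large.

Section~\ref{sec:problem} formulates the problem.
Section~\ref{sec:finite} develops the algebraic description of a controller, and Section~\ref{sec:sharing} recalls Shamir sharing over rings.
Section~\ref{sec:main} gives the protocol, its converse, and the relation to earlier results.
Section~\ref{sec:two} treats two servers, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} lists open questions.
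The proofs are in the Appendix.

\emph{Notation:}
$\N$ is the set of positive integers, $[n]=\{1,\dots,n\}$, and $\Z_q=\Z/q\Z$.
For a finite set $\Y$, the sets of words of length $n$, nonempty words, and all words are $\Y^n$, $\Y^+$, and $\Y^*$.
The length of a word $w$ is $|w|$, positions are numbered from zero, and a factor is a contiguous subword.
The indicator of a statement is $\mathbf 1[\cdot]$.
An element $e$ of a semigroup is idempotent if $e^2=e$.

\section{Problem Setting}
\label{sec:problem}

Let $\Y$ and $\U$ be finite sets of quantized measurements and control inputs.
A controller is a map $\phi:\Y^+\to\U$, and its output at time $t\ge0$ is $u(t)=\phi(y(0)\cdots y(t))$.
Except in Lemma~\ref{lem:collision} and Theorem~\ref{thm:linear}, we assume the following.

\begin{assumption}
\label{asm:finite}
The controller has a realization
\begin{equation}
x(t+1)=F(x(t),y(t)),\quad u(t)=H(x(t),y(t))
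\label{eq:controller}
\end{equation}
with a finite state set and a fixed initial state.
\end{assumption}

Every time-invariant digital controller with bounded memory is of this form, whether it is linear or not.

The controller is outsourced to parties $P_1,\dots,P_M$.
Offline, the actuator and the parties receive random strings $\rho=(\rho_0,\dots,\rho_M)$, which may be infinite and arbitrarily correlated.
At time $t$, a \emph{non-interactive protocol} proceeds as follows.
\begin{enumerate}
\item
Using fresh coins independent of $\rho$, the sensor draws $(s_1(t),\dots,s_M(t))$ from a finitely supported distribution $\mu_{t,y(t)}$ and sends $s_i(t)$ to $P_i$.
\item
$P_i$ sends the actuator a string $o_i(t)$ of prescribed length, which is a function of $t$, $\rho_i$, and $s_i(0),\dots,s_i(t)$.
\item
The actuator outputs a function of $t$, $\rho_0$, and $o_1(t),\dots,o_M(t)$.
\end{enumerate}
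The \emph{cost} $\ell(t)$ is the total bit length of $o_1(t),\dots,o_M(t)$.
No limit is placed on the computation or memory of the parties, or on the size of $s_i(t)$.
In particular, $s_i(t)$ may contain any number of fresh Beaver triples or other auxiliary inputs.
As in~\cite{TT}, the sensor and actuator retain no data between steps, and no output is fed back to the parties.
Some restriction of this kind is needed, since a client with enough memory could run \eqref{eq:controller} alone.

\begin{assumption}
\label{asm:adversary}
The parties are semi-honest, and at most $\tau$ of them collude, where $1\le\tau<M$.
\end{assumption}

\begin{definition}
A protocol is \emph{private} if, for every $t$ and every set of at most $\tau$ parties, the marginal of $\mu_{t,a}$ on that set is the same for all $a\in\Y$.
It \emph{implements} $\phi$ if it is non-interactive and private and, for every measurement word, the actuator outputs $u(t)$ with probability one.
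\end{definition}

Our goal is to decide when $\phi$ can be implemented with $\sup_t\ell(t)<\infty$, and how fast the cost must grow otherwise.

We call a point in the support of $\mu_{t,a}$ a \emph{sharing} of $a$ at position $t$, and extend the term to words.
By privacy, a share that one party can receive for some letter can be completed to a sharing of any other letter.
There are countably many words and sharings, so an implementation has a value of $\rho$ for which all of them are decoded correctly.
We fix such a value in lower bounds for implementations.

\section{Dynamic Controllers Over Finite Sets}
\label{sec:finite}

\subsection{Degree}

Encode the measurements by $\xi_a(t)=\mathbf 1[y(t)=a]$, $a\in\Y$.

\begin{definition}[Degree]
The degree $\deg\phi$ is the least $d\in\N$ for which there exist $q\ge2$ and $r\in\N$ such that, for every $t$,
\begin{equation}
u(t)=h_t(f_{t,1}(\xi),\dots,f_{t,r}(\xi))
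\label{eq:volterra}
\end{equation}
for some map $h_t:\Z_q^r\to\U$ and polynomials $f_{t,j}$ over $\Z_q$ of degree at most $d$ in the variables $\xi_a(k)$, $k\le t$.
If there is no such $d$, then $\deg\phi=\infty$.
\end{definition}

Thus \eqref{eq:volterra} is a Volterra series of order $d$ modulo $q$, followed by a memoryless map.
Note that $q$ and $r$ do not depend on $t$.

\subsection{Latches}

Words $w,w'\in\Y^+$ are equivalent if $\phi(\alpha w\beta)=\phi(\alpha w'\beta)$ for all $\alpha,\beta\in\Y^*$.
Let $\eta(w)$ be the class of $w$.
Under concatenation the classes form a semigroup, which is finite and computable from \eqref{eq:controller}.
Its subsets also form a finite semigroup, so some power of $\eta(\Y)$ is idempotent.
Fix any $N\in\N$ with $\eta(\Y^N)=\eta(\Y^{2N})$, and put $S=\eta(\Y^N)$.
Then
\begin{equation}
SS=S,\qquad \eta(\Y^{n+N})=\eta(\Y^n)\quad(n\ge N).
\label{eq:stable}
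\end{equation}
Words of length $N$ are called \emph{blocks}.

\begin{definition}[Latch]
A latch is a pair of distinct idempotents $e,f\in S$ with $ef=fe=f$.
\end{definition}

A controller with a latch remembers forever whether a stream of $e$-blocks was interrupted by an $f$-block.
Without a latch, the long-term memory is a group.
To state this, fix any block $v$ such that $e=\eta(v)$ is idempotent, and put $\Gamma(w)=\eta(vwv)$ whenever $N$ divides $|w|$.

\begin{lemma}
\label{lem:group}
Suppose $\phi$ has no latch.
Then $G=eSe$ is a group.
For blocks $B_1,\dots,B_n$, the class $\eta(B_1\cdots B_n)$ is determined by $B_1$, $B_n$, and
\begin{equation}
\Gamma(B_1\cdots B_n)=\prod_{k=1}^n\psi(B_{k-1}B_k),
\label{eq:product}
\end{equation}
where $B_0=v$ and $\psi(BB')=\Gamma(B)^{-1}\Gamma(BB')$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:group}.
\end{proof}

\subsection{Hidden Products}

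Suppose $\phi$ has no latch.
We now measure how many measurements it multiplies together.
A \emph{template} $Z$ in bits $\eps_1,\dots,\eps_D$ is a word whose length is a positive multiple of $N$ and each of whose letters is a function of at most one bit.
Since
\begin{equation}
\Gamma(wvw')=\Gamma(w)\Gamma(w'),
\label{eq:concat}
\end{equation}
the maps $\eps\mapsto\Gamma(Z(\eps))$ from $\{0,1\}^D$ to $G$ form a finite group $\T_D$ under pointwise multiplication.
Define
\[
G_D=\{\gamma\in G\mid (\eps\mapsto\gamma^{\eps_1\cdots\eps_D})\in\T_D\}.
\]

Let $W=\Y^{2N}\setminus\{vv\}$.
The weight $\wt(w)$ is the number of positions in which $w$ differs from $vv$.
Write $w'\preceq w$ if $w'$ is obtained from $w$ by resetting some positions, possibly none, to their letters in $vv$.
All products over $W$ are taken in one fixed order of nondecreasing weight.

\begin{lemma}
\label{lem:filtration}
Suppose $\phi$ has no latch.
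Then $G=G_1\supseteq G_2\supseteq\cdots$ are normal subgroups with $[G_i,G_j]\subseteq G_{i+j}$.
Moreover, there are elements $\gamma_w\in G_{\wt(w)}$, $w\in W$, such that
\begin{equation}
\psi(w)=\prod_{w'\in W,\ w'\preceq w}\gamma_{w'}\qquad(w\in\Y^{2N}).
\label{eq:mobius}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:filtration}.
\end{proof}

\section{Secret Sharing Over Finite Rings}
\label{sec:sharing}

The modulus in \eqref{eq:volterra} need not be prime, so we use Shamir sharing over a cyclotomic extension~\cite{Shamir,DF}.
Take a prime $p>\max\{q,M\}$ and let $R=\Z_q[\zeta]/(1+\zeta+\dots+\zeta^{p-1})$.
We have $\zeta^p=1$, and $\prod_{k=1}^{p-1}(1-\zeta^k)=p$ is invertible in $R$.
Hence $\zeta,\dots,\zeta^M$ and their pairwise differences are invertible.

To share $\xi\in\Z_q$, draw $r_1,\dots,r_\tau\in R$ uniformly and give $P_i$ the value of $\xi+r_1X+\dots+r_\tau X^\tau$ at $X=\zeta^i$.
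Any $\tau$ shares are uniform on $R^\tau$.
If each party evaluates a polynomial of degree at most $d$ on its own shares, the results are values of a polynomial in $X$ of degree at most $\tau d$, whose constant term is the desired value.
When $M>\tau d$, the actuator recovers it by interpolation.

\section{Non-Interactive Computation of Dynamic Controllers}
\label{sec:main}

\subsection{Controller Computation Protocol}

Suppose $\phi$ has no latch and $G_{d+1}=\{1\}$ for some $d\in\N$.
Put $q=2|G|(d!)^d$.
Let $\A$ be the algebra over $\Z_q$ of polynomials in noncommuting symbols $X_w$, $w\in W$, in which $X_w$ has weight $\wt(w)$ and all monomials of total weight above $d$ are set to zero.
This algebra is finite.

Cut the measurement sequence into blocks $B_1,B_2,\dots$, and let $B_0=v$.
Write $m_w(k)=\mathbf 1[w\preceq B_{k-1}B_k]$ as the product of $\wt(w)$ letter indicators, one for each position in which $w$ differs from $vv$.
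Consider the recursion in $\A$
\begin{equation}
z(k)=z(k-1)\prod_{w\in W}(1+m_w(k)X_w),\quad z(0)=1.
\label{eq:recursion}
\end{equation}
In Protocol~\ref{pro:main}, every party runs \eqref{eq:recursion} on its own shares, with coefficients in $R$.

\begin{algorithm}[t]
\caption{Non-interactive controller computation}
\label{pro:main}
\begin{algorithmic}[1]
\State $\triangleright$ Offline
\State $P_i$: $z_i\gets1$, $\mathsf{last}_i\gets$ letter indicators of $v$
\State $P_i$: Clear $\mathsf{first}_i$ and $\mathsf{cur}_i$
\State $\triangleright$ Online
\ForAll{$t=0,1,\dots$}
\State Sensor: Share $(\xi_a(t))_{a\in\Y}$ as in Section~\ref{sec:sharing}
\State $P_i$: Append the received shares to $\mathsf{cur}_i$
\If{$\mathsf{cur}_i$ holds a complete block}
\State $P_i$: Update $z_i$ by \eqref{eq:recursion} using $\mathsf{last}_i$ and $\mathsf{cur}_i$
\State $P_i$: If $\mathsf{first}_i$ is empty, $\mathsf{first}_i\gets\mathsf{cur}_i$
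\State $P_i$: $\mathsf{last}_i\gets\mathsf{cur}_i$, then clear $\mathsf{cur}_i$
\EndIf
\State $P_i$: Send $(z_i,\mathsf{first}_i,\mathsf{last}_i,\mathsf{cur}_i)$ to the actuator
\State Actuator: Interpolate all entries and look up $u(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:protocol}
If $\phi$ has no latch and $G_{d+1}=\{1\}$, then $\deg\phi\le d$.
If also $M>\tau d$, then Protocol~\ref{pro:main} implements $\phi$ with bounded cost and finite-state parties.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:protocol}.
\end{proof}

\subsection{Converse and Main Result}

Both hypotheses of Lemma~\ref{lem:protocol} turn out to be necessary for any protocol.

\begin{lemma}
\label{lem:latch}
If $\phi$ has a latch, then for every $M$ and $\tau$, no protocol implements $\phi$ with bounded cost.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:latch}.
\end{proof}

The second obstruction persists in a wider model.
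In an \emph{interactive} protocol, the parties may also send each other messages of prescribed lengths in a prescribed order.
Let $\ell'(t)$ be the total length of these messages up to time $t$.
A protocol has \emph{error $\delta$} if, for each measurement word, its last output is wrong with probability at most $\delta$.

\begin{lemma}
\label{lem:product}
Let $d=\lfloor(M-1)/\tau\rfloor$.
Suppose $\phi$ has no latch and $G_{d+1}\ne\{1\}$.
Then there exist $c>0$ and an infinite arithmetic progression such that every private interactive protocol with error $\delta<1/2$ satisfies
\begin{equation}
\ell(t)+\ell'(t)\ge ct
\label{eq:linearbound}
\end{equation}
for all sufficiently large $t$ in that progression.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

These lemmas combine into the main result.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{asm:finite} and~\ref{asm:adversary}, let $d=\lfloor(M-1)/\tau\rfloor$.
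The following are equivalent.
\begin{enumerate}
\item[(a)] Some protocol implements $\phi$ with bounded cost.
\item[(b)] $M>\tau\deg\phi$.
\item[(c)] $\phi$ has no latch and $G_{d+1}=\{1\}$.
\item[(d)] $\phi$ is implemented with bounded cost by finite-state parties using Shamir sharing over a fixed finite ring.
\end{enumerate}
If these conditions fail and $\phi$ has no latch, then the conclusion of Lemma~\ref{lem:product} holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}
\label{cor:degree}
Under Assumption~\ref{asm:finite}, $\deg\phi$ is finite if and only if $\phi$ has no latch and $G$ is nilpotent.
In that case it is the least $d\in\N$ with $G_{d+1}=\{1\}$, and the nilpotency class $\nu$ of $G$ satisfies $\nu\le\deg\phi\le\max\{1,2N\nu\}$.
The degree is computable from \eqref{eq:controller}.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
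\end{proof}

\begin{remark}
The converse holds although the parties know $\phi$.
A controller that is a secret member of a known finite family needs no more parties than the worst member of the family.
The parties run all members and also forward shares, dealt offline, of the index of the true one.
\end{remark}

\begin{remark}
\label{rem:error}
If distinct control inputs are more than $2\epsilon$ apart, a protocol that is always $\epsilon$-accurate becomes error-free after rounding, so our lower bounds apply to it.
In contrast, Lemma~\ref{lem:latch} does not extend to a fixed probability of error at each step.
For example, $O(\log(1/\delta))$ random parities test whether a binary stream is zero with error $\delta$.
\end{remark}

\subsection{Comparison to Previous Works}

\subsubsection{Automata on shared data}
The schemes in~\cite{DGGK} avoid communication for general automata, but every agent sees the current input.
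Those in~\cite{DGL} hide the input and cover particular families of automata.
Theorem~\ref{thm:main} identifies the largest family that can be covered in our model.

\subsubsection{Homomorphic secret sharing}
For fixed $t$, an implementation is an information-theoretic homomorphic secret sharing scheme with an arbitrary decoder~\cite{BGILT,FIKW}.
Barkol, Ishai, and Weinreb~\cite{BIW} proved that shares of $d$ secrets can be locally converted into additive shares of their product, under some sharing scheme, exactly when $M>\tau d$.
We adopt their idea of turning privacy into a communication protocol.
Theorem~\ref{thm:main} shows that, among finite-state controllers, nothing beyond such products can be evaluated at bounded cost, whatever the decoder.
Computational assumptions allow much more~\cite{BGI}.

\subsubsection{Algebraic communication complexity}
The closest result is due to Raymond, Tesson, and Th\'erien~\cite{RTT}.
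A finite group has bounded $k$-player number-on-the-forehead complexity if it is nilpotent of class less than $k$, and linear complexity otherwise.
Lemmas~\ref{lem:filtration}, \ref{lem:protocol}, and~\ref{lem:product} follow that route, using commutators as in~\cite{Barrington}, a weighted form of subword counting~\cite{Therien}, and the bound of~\cite{BNS}.
The Hales--Jewett theorem was applied to multi-party communication in~\cite{CKKSTT}.

The classification obtained here differs from those in communication complexity.
The logical OR has constant communication complexity under every partition of its inputs, yet it is a latch.
A relay with hysteresis has logarithmic two-player complexity~\cite{TesTh}, yet its cost here is linear.
The degree can also exceed the nilpotency class, which is why the weights are needed.

\section{Communication Complexities of Two-Party Protocols}
\label{sec:two}

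We now take $M=2$ and $\tau=1$, as in~\cite{TT}.
Additive sharing modulo $q$ gives the parties $r$ and $\xi-r$ for a uniform $r\in\Z_q$.
It lets them evaluate any linear form in the indicators.
This section shows that no other method has a cost of smaller order.

\subsection{Bounded Cost}

\begin{lemma}
\label{lem:collision}
Suppose two parties implement a map $\phi:\Y^+\to\U$.
For each $t$ there is a map $\kappa$ on $\Y^{t+1}$, taking at most $2^{\ell(t)}$ values, with the following property.
If $\kappa(y)=\kappa(y')$, and $z,z'$ are obtained from $y,y'$ by overwriting the positions where $y$ and $y'$ agree, in the same way in both words, then $\phi(z)=\phi(z')$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:collision}.
\end{proof}

This removes Assumption~\ref{asm:finite} for two parties.
The proof groups positions into types, in the spirit of Szegedy~\cite{Szegedy}.

\begin{theorem}
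\label{thm:linear}
A map $\phi:\Y^+\to\U$, finite-state or not, is implemented by two parties with bounded cost if and only if $\deg\phi=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\subsection{Growing Cost}

Let $a\ne b$ be letters and $r$ a residue modulo $N$.
An \emph{$(a,b,r)$-witness} in a word is a nonempty factor $E$ such that $N$ divides $|E|$, $\eta(E)$ is idempotent, and $E$ contains both $a$ and $b$ at positions of the word congruent to $r$.
The \emph{interior} of a word consists of all positions except the first $N$ and the last $N$.

\begin{definition}[Exchange property]
The controller has the exchange property if, in every word with an $(a,b,r)$-witness $E$, exchanging an $a$ and a $b$ at interior positions that are congruent to $r$ and lie outside $E$ preserves the class of the word.
\end{definition}

\begin{lemma}
\label{lem:exchange}
If two parties implement $\phi$ with $\ell(t)=o(t)$, then $\phi$ has the exchange property.
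\end{lemma}
\begin{proof}
See Appendix~\ref{app:exchange}.
\end{proof}

\begin{lemma}
\label{lem:moments}
If $\phi$ has the exchange property, there is $K\in\N$ such that the class of a word $y$ is determined by its length, its letters outside the interior, and the integers
\begin{equation}
\sum_{k\equiv r\ (\mathrm{mod}\ N)}k^j\,\mathbf 1[y_k=a]
\label{eq:moments}
\end{equation}
for $a\in\Y$, $0\le r<N$, and $0\le j\le K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

Hence any protocol of sublinear cost can be replaced by a fixed number of polynomially weighted sums.

\begin{theorem}
\label{thm:tri}
Under Assumption~\ref{asm:finite}, with $M=2$ and $\tau=1$, exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\phi$ can be implemented with bounded cost.
\item[(ii)] $\phi$ can be implemented with cost $O(\log t)$, and every implementation has $\limsup_{t}\ell(t)/\log t>0$.
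\item[(iii)] $\phi$ can be implemented with cost $O(t)$, and every implementation has $\limsup_t\ell(t)/t>0$.
\end{enumerate}
Case (i) holds if and only if $\deg\phi=1$, and case (iii) holds if and only if the exchange property fails.
In each case, the upper bound is attained by additive sharing with parties that send only linear forms of their shares.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tri}.
\end{proof}

\section{Examples}
\label{sec:examples}

Table~\ref{tab:examples} summarizes the examples.
Initial states are zero, and $u(t)=x(t+1)$ unless stated otherwise.
Since $N$ can be replaced by a multiple, we take $N\ge2$.

\begin{table}[t]
\centering
\caption{Least number of parties for bounded cost, and order of the optimal two-party cost}
\label{tab:examples}
\begin{tabular}{lccc}
\toprule
Controller & Degree & Least $M$ & Cost\\
\midrule
Linear modulo $q$ & $1$ & $\tau+1$ & $1$\\
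Correlator & $2$ & $2\tau+1$ & $t$\\
Chained form, $n\ge3$ & $n-1$ & $(n-1)\tau+1$ & $t$\\
Sign-switched integrator & $\infty$ & none & $t$\\
Fault latch & $\infty$ & none & $\log t$\\
Saturated integrator & $\infty$ & none & $t$\\
Truncated filter & $\infty$ & none & $t$\\
\bottomrule
\end{tabular}
\end{table}

The linear controller $x(t+1)=Ax(t)+By(t)$ over $\Z_q$ has degree one.
The correlator $x(t+1)=x(t)+y(t)y(t-1)$ over $\Z_q$, with $\Y=\{0,1\}$, has degree at most two.
With $v=0^N$, the template whose letters are $\eps_1,\eps_2,0,\dots,0$ shows that $G_2\ne\{1\}$.
Its degree is therefore two, although $G$ is abelian.

Next, consider dead reckoning in chained form over $\Z_q$ with $\Y=\Z_q^2$, where $x^+$ denotes the next state:
\[
x_1^+=x_1+y_1,\quad x_2^+=x_2+y_2,\quad x_{j+1}^+=x_{j+1}+x_jy_1
\]
for $2\le j<n$.
The degree is at most $n-1$.
The letter $(0,1)$ translates $x_2$, and taking its commutator with the letter $(1,0)$ successively $n-2$ times gives a translation of $x_n$ by $1$.
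Hence $G_{n-1}\ne\{1\}$, and the degree is $n-1$.

The sign-switched integrator $x^+=y_1x+y_2$ over $\Z_3$, with $y_1=\pm1$ and $y_2\in\Z_3$, has the symmetric group on three points as its semigroup.
It has no latch, but $G$ is not nilpotent, so \eqref{eq:linearbound} holds for every number of parties.
The fault latch $x^+=\max\{x,y\}$ on $\{0,1\}$ has a latch and is determined by $\sum_ky(k)$.
It thus has the exchange property and falls under case (ii).

Finally, let $\Y=\{-1,0,1\}$ and $x^+=\min\{L,\max\{0,x+y\}\}$ with $L\in\N$.
This is a saturated integrator, and for $L=1$ it is a relay with hysteresis.
Let $B_\pm$ be the block consisting of $\pm1$ followed by zeros, and let $E=B_+B_-^L$.
Since $E$ resets the state, $\eta(0^N)$ and $\eta(E)$ form a latch.
The words $0^NEB_+B_-0^N$ and $0^NEB_-B_+0^N$ have outputs $0$ and $1$, so the exchange property fails.

The same argument with $L=1$ applies to
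\[
x(t+1)=\lfloor x(t)/2+y(t)+1/2\rfloor,\quad u(t)=x(t),
\]
because on its reachable states $\{-1,0,1,2\}$ the update is $x^+=y+\mathbf 1[x\ge1]$.
Up to output scaling, this is the truncated controller of~\cite[Sec.~III]{TT} with $A=1/2$ and $B=1$.
Thus bit-exact truncation cannot be implemented at bounded cost by any number of parties, even for a stable first-order filter.
This does not exclude approximating the filter by another one, as in~\cite{FIR,Kim21}.
For the relay, Remark~\ref{rem:error} excludes every accuracy better than $1/2$.

\section{Conclusion}
\label{sec:conclusion}

We characterized the finite-state controllers that non-communicating servers can run forever with perfect privacy, no errors, bounded output messages, and a memoryless client.
They are the finite Volterra systems modulo an integer followed by a memoryless map, and their order fixes the number of servers.
For two servers, only three orders of cost occur, and linear computation attains each of them.

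It remains open whether the equivalence of (a) and (b) in Theorem~\ref{thm:main} holds for infinite-state controllers and three or more servers.
The growth of the cost of a latch with three or more servers is also open, as is the classification under a positive probability of error.

\appendices

\section{Proof of Lemma~\ref{lem:group}}
\label{app:group}

Let $J$ be the minimal ideal of $S$.
For any idempotent $e'\in S$, the finite semigroup $e'Je'\subseteq J$ contains an idempotent $f$, and $e'f=fe'=f$.
There is no latch, so $e'=f\in J$.
By \eqref{eq:stable}, every element of $S$ is a product of $|S|+1$ elements of $S$.
Two prefixes of such a product coincide, so some prefix $s$ satisfies $s=ss'$ with $s'\in S$.
Replacing $s'$ by an idempotent power shows that $s\in J$.
Hence $S=J$, and $S$ is simple.

The Rees theorem in normalized form~\cite[Ch.~3]{Howie} states that a finite simple semigroup with a chosen idempotent $e$ is isomorphic to $I\times G\times\Lambda$, where $G=eSe$ is a group,
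\[
(i,g,\lambda)(i',g',\lambda')=(i,gp_{\lambda i'}g',\lambda'),
\]
$p_{\lambda i}\in G$, $e=(1,1,1)$, and $p_{1i}=p_{\lambda1}=1$.
In these coordinates, $\Gamma(w)$ is the middle entry of $\eta(w)$.
Writing $\eta(B_k)=(i_k,g_k,\lambda_k)$, we obtain $\psi(B_{k-1}B_k)=p_{\lambda_{k-1}i_k}g_k$.
This gives \eqref{eq:product} and $\eta(B_1\cdots B_n)=(i_1,\Gamma(B_1\cdots B_n),\lambda_n)$.

\section{Proof of Lemma~\ref{lem:filtration}}
\label{app:filtration}

Every element of $G\subseteq S$ equals $\Gamma(B)$ for some block $B$.
Hence $\T_D$ contains all maps that depend on at most one bit.
It follows that $G_1=G$ and, by conjugation with constant maps, that the subgroup $G_D$ is normal.
Fixing $\eps_{D+1}=1$ gives $G_{D+1}\subseteq G_D$.
The identity
\[
[\gamma^{\eps_1\cdots\eps_i},\gamma'^{\,\eps_{i+1}\cdots\eps_{i+j}}]=[\gamma,\gamma']^{\eps_1\cdots\eps_{i+j}}
\]
gives $[G_i,G_j]\subseteq G_{i+j}$.

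We have $\psi(vv)=1$.
For $w\in W$, the last factor in \eqref{eq:mobius} is $\gamma_w$, and all others have smaller weight.
Thus \eqref{eq:mobius} defines the $\gamma_w$ recursively.
Let $D=\wt(w)$, assign one bit to each position in which $w$ differs from $vv$, and let $w(\eps)$ be $w$ with the positions whose bit is zero reset.
By \eqref{eq:mobius},
\[
\psi(w(\eps))=\prod_{w'\in W,\ w'\preceq w}\gamma_{w'}^{\,\eps(w')},
\]
where $\eps(w')$ is the product of the bits at the positions in which $w'$ differs from $vv$.
The left side belongs to $\T_D$ by the definition of $\psi$.
By induction on weight, so does every factor on the right except possibly the last.
Hence the last does too, and $\gamma_w\in G_D$.

\section{Proof of Lemma~\ref{lem:protocol}}
\label{app:protocol}

Let $\FF$ be the free group on $W$, and define $\pi:\FF\to G$ by $\pi(w)=\gamma_w$.
Let $\A_\Z$ be defined like $\A$ with integer coefficients, and let $\mu$ be the Magnus homomorphism from $\FF$ to its units, $\mu(w)=1+X_w$.
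We first prove
\begin{equation}
\mu(f)\equiv1\ (\mathrm{mod}\ q)\ \Longrightarrow\ \pi(f)=1.
\label{eq:magnus}
\end{equation}

Let $\FF_j$ be generated by the iterated commutators of total weight at least $j$ in the elements $w^{\pm1}$, where these elements themselves count as commutators.
Then $\FF_1=\FF$, each $\FF_j$ is normal, and $[\FF_i,\FF_j]\subseteq\FF_{i+j}$.
Lemma~\ref{lem:filtration} gives $\pi(\FF_j)\subseteq G_j$.
The commutator makes $\bigoplus_j\FF_j/\FF_{j+1}$ a graded Lie ring~\cite[Part~I, Ch.~II]{Serre}, and the classes of the $w$ generate it.
It is therefore a quotient of the free Lie ring $\mathcal L=\bigoplus_j\mathcal L_j$ on $W$, graded by weight.

For $j\le d$ and $f\in\FF_j$, the element $\mu(f)-1$ has no terms of weight below $j$.
Taking its part of weight $j$ turns products into sums and group commutators into Lie brackets.
Consequently, if $l\in\mathcal L_j$ represents the class of $f$, this part is the canonical image of $l$ in the free associative ring.
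We use Witt's theorem that, over any commutative ring, the free Lie algebra embeds in the free associative algebra~\cite[Part~I, Ch.~IV, Thm.~4.2]{Serre}.
Applied over $\Z_k$, it shows that $l\in k\mathcal L_j$ whenever the image of $l$ vanishes modulo $k$.

Put $q_j=q/(d!)^{j-1}$.
Suppose $j\le d$, $f\in\FF_j$, and $\mu(f)\equiv1$ modulo $q_j$.
By the preceding paragraph, $f=h^{q_j}f'$ with $h\in\FF_j$ and $f'\in\FF_{j+1}$.
Since $|G|$ divides $q_j$, we have $\pi(f')=\pi(f)$.
Also,
\[
\mu(h^{q_j})=\sum_{k=0}^d\binom{q_j}{k}(\mu(h)-1)^k\equiv1\pmod{q_{j+1}},
\]
because $q_j/k$ divides $\binom{q_j}{k}$ for $1\le k\le d$.
Hence $\mu(f')\equiv1$ modulo $q_{j+1}$.
Repeating this for $j=1,\dots,d$ gives $\pi(f)\in G_{d+1}=\{1\}$, which proves \eqref{eq:magnus}.

By \eqref{eq:product}, \eqref{eq:mobius}, and \eqref{eq:recursion}, there is one element $f\in\FF$ with $\Gamma(B_1\cdots B_n)=\pi(f)$ and $z(n)=\mu(f)\bmod q$.
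By \eqref{eq:magnus}, $z(n)$ determines $\Gamma(B_1\cdots B_n)$.
By Lemma~\ref{lem:group}, $u(t)$ is then determined by $z(n)$, $B_1$, $B_n$, and the current incomplete block, where $n=\lfloor(t+1)/N\rfloor$.
For $n=0$, the incomplete block alone determines it.

The polynomial $m_w(k)$ has degree at most $\wt(w)$.
Thus the coefficient in $z(n)$ of a monomial of weight $j\le d$ is, as a formal polynomial in the indicators, of degree at most $j$.
The other registers have degree at most one, and the number of entries is bounded.
Hence $\deg\phi\le d$.
In Protocol~\ref{pro:main}, each party evaluates exactly these polynomials on its shares, using finitely many elements of $R$ and a bounded counter.
Section~\ref{sec:sharing} gives privacy and correctness.

\section{Proof of Lemma~\ref{lem:latch}}
\label{app:latch}

Let $B_e,B_f$ be blocks representing a latch $e,f$, and choose $\alpha,\beta$ with $\phi(\alpha B_e\beta)\ne\phi(\alpha B_f\beta)$.
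Suppose $\ell(t)\le L$ for all $t$.
Consider words consisting of $\alpha$, then $n$ blocks from $\{B_e,B_f\}$, then $\beta$, with fixed sharings of $\alpha$ and $\beta$.
For the $k$th block, fix a sharing $\sigma_k$ of $B_f$.
By privacy, for each $i\in[M]$ there is a sharing $\sigma_k^i$ of $B_e$ that gives $P_i$ the same shares as $\sigma_k$.

Color $(i_1,\dots,i_n)\in[M]^n$ by the last messages to the actuator under the sharings $\sigma_1^{i_1},\dots,\sigma_n^{i_n}$.
There are at most $2^L$ colors.
The Hales--Jewett theorem~\cite{HJ} states that, for $n$ large in terms of $M$ and $L$, there are a nonempty $I\subseteq[n]$ and $M$ points of one color that agree outside $I$, the $i$th of which equals $i$ throughout $I$.

Use the common sharings of these points outside $I$, and use $\sigma_k$ for $k\in I$.
Each $P_i$ now sees what it sees at the $i$th point, so the tuple of messages is the common color.
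However, the blocks now multiply to $f$, whereas at the $M$ points they multiply to $e$.
The actuator must err in one of these cases.

\section{Proof of Lemma~\ref{lem:product}}
\label{app:product}

Put $D=d+1$.
Since $D\tau\ge M$, the parties can be partitioned into sets $J_1,\dots,J_D$ of size at most $\tau$.
Choose $\gamma\in G_D$ of prime order $p$ and a template $Z$ with $\Gamma(Z(\eps))=\gamma^{\eps_1\cdots\eps_D}$.
For a matrix $\eps\in\{0,1\}^{D\times n}$ with columns $\eps^{(k)}$, consider the word
\[
\alpha\,v\,Z(\eps^{(1)})\,v\cdots v\,Z(\eps^{(n)})\,v\,\beta,
\]
where $\alpha,\beta$ distinguish the classes $e$ and $\gamma$.
By \eqref{eq:concat}, its output is $h(\Sigma)$, where $\Sigma=\sum_k\prod_i\eps_{ik}\bmod p$ and $h(0)\ne h(1)$.
Its last position $t$ is an increasing affine function of $n$.

For each position depending on $\eps_{ik}$, independently draw two sharings, one for each value of the bit, that have the correct distributions and agree on $J_i$.
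Privacy allows this: first draw the shares of $J_i$, and then complete them in both ways.
Let $\omega$ consist of these pairs, random sharings of the constant positions, and $\rho$.

Fix $\omega$.
The shares of the parties in $J_i$ do not depend on row $i$ of $\eps$.
Let the transcript consist of all messages between the parties and the last messages to the actuator.
A given transcript occurs exactly when each party, on receiving its incoming messages from that transcript, sends the outgoing ones.
Hence the set $C$ of matrices producing it is an intersection $C_1\cap\dots\cap C_D$, where membership in $C_i$ does not depend on row $i$.

Let $\eps,\eps'$ be independent and uniform, and let $\chi$ be a nontrivial character of $\Z_p$.
Applying the Cauchy--Schwarz inequality once for each row, as in~\cite{BNS,VW}, gives
\begin{align*}
\bigl|\mathbb E\,\mathbf 1[\eps\in C]\chi(\Sigma)\bigr|^{2^D}
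&\le\mathbb E\,\chi\Bigl(\sum_k\prod_i(\eps_{ik}-\eps'_{ik})\Bigr)\\
&\le\bigl(1-2^{-D}(1-\cos(2\pi/p))\bigr)^n.
\end{align*}
The last step holds because the $n$ products are independent, and each is a uniform sign with probability $2^{-D}$ and zero otherwise.
Thus $|\mathbb E\,\mathbf 1[\eps\in C]\chi(\Sigma)|\le\theta^n$ for some $\theta\in(0,1)$ depending only on $p$ and $D$.
Fourier inversion yields
\[
\bigl|\Pr[\eps\in C,\ \Sigma=j]-\Pr[\eps\in C]/p\bigr|\le\theta^n\quad(j\in\Z_p).
\]
Subtract the cases $j=0$ and $j=1$, sum over the transcripts on which the actuator outputs $h(0)$, and average over $\omega$.
This gives
\[
(1-\delta)\Pr[\Sigma=0]-\delta\Pr[\Sigma=1]\le2^{\ell(t)+\ell'(t)+1}\theta^n.
\]
The same Fourier bound with $C$ the whole space shows that the left side tends to $(1-2\delta)/p>0$.
Hence $\ell(t)+\ell'(t)\ge n\log_2(1/\theta)-O(1)$.

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:degree}}
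\label{app:main}

Condition (b) means $\deg\phi\le d$.
Lemmas~\ref{lem:latch} and~\ref{lem:product} show that (a) implies (c).
Lemma~\ref{lem:protocol} shows that (c) implies (b) and (d).
Clearly (d) implies (a), and (b) implies (a) by applying Section~\ref{sec:sharing} to \eqref{eq:volterra}.
If (c) fails without a latch, Lemma~\ref{lem:product} applies.
This proves the theorem.

Taking $\tau=1$ and $M=d+1$ shows, for every $d\in\N$, that $\deg\phi\le d$ if and only if there is no latch and $G_{d+1}=\{1\}$.
Suppose there is no latch, and let $C_1=G$ and $C_{j+1}=[C_j,G]$.
Since $C_j\subseteq G_j$, finite degree implies that $G$ is nilpotent with $\nu\le\deg\phi$.

Conversely, suppose $G$ has class $\nu$.
The chain $G_j'=C_{\lceil j/(2N)\rceil}$ has all the properties in Lemma~\ref{lem:filtration}, since $\wt(w)\le2N$.
Appendix~\ref{app:protocol} uses only those properties of the chain, and $G'_{2N\nu+1}=\{1\}$.
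Hence $\deg\phi\le\max\{1,2N\nu\}$.

Finally, latches and nilpotency can be checked in $S$.
By \eqref{eq:product}, the finitely many templates of length at most $2N$ generate $\T_D$, so each $G_D$ is computable.

\section{Proof of Lemma~\ref{lem:collision}}
\label{app:collision}

For each position $k$, fix a possible share $\sigma_k$ of $P_2$.
By privacy against $P_2$, for each letter $a$ there is a share $s_k(a)$ such that $(s_k(a),\sigma_k)$ is a sharing of $a$.
Let $\kappa(y)$ be the message of $P_1$ at time $t$ on the shares $(s_k(y_k))_k$.

Let $y,y',z,z'$ be as in the statement.
Where $y_k\ne y'_k$, give $P_2$ the share $\sigma_k$.
Where $y_k=y'_k$, give it a share completing $s_k(y_k)$ to a sharing of $z_k=z'_k$, which exists by privacy against $P_1$.
With this single share sequence of $P_2$, the sequences $(s_k(y_k))_k$ and $(s_k(y'_k))_k$ form sharings of $z$ and $z'$.
The actuator receives the same messages in both cases.

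\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

Additive sharing gives sufficiency.
Conversely, let $\ell(t)\le L$ for all $t$, and fix $t$.
Define the type of a position $k$ as $(\kappa(a^kba^{t-k}))_{a,b\in\Y}$.
There are at most $2^{L|\Y|^2}$ types.
By Lemma~\ref{lem:collision}, exchanging the letters at two positions of the same type never changes $\phi$.

Fix a letter $b$, a letter $a\ne b$, and a type with at least $2^L$ positions.
For $j=0,\dots,2^L$, consider the word with $b$ in the first $j$ positions of this type and $a$ elsewhere.
Two of these words have the same $\kappa$.
By Lemma~\ref{lem:collision} and the symmetry just shown, there is $m\in[2^L]$ such that changing any $m$ occurrences of $a$ within this type to $b$ preserves $\phi$.

Let $q=(2^L+1)!$.
It follows that any $q$ occurrences of a letter within one type can be changed to $b$.
After all such changes, and up to permutations within types, a word depends only on the numbers modulo $q$ of occurrences of each letter in each type.
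These are at most $|\Y|2^{L|\Y|^2}$ linear forms over $\Z_q$, so $\deg\phi=1$.

\section{Proof of Lemma~\ref{lem:exchange}}
\label{app:exchange}

Fix $a\ne b$, and write $\bar a=b$ and $\bar b=a$.
We first find $n\ge1$ and $c_1,\dots,c_n\in\{a,b\}$ such that
\begin{equation}
\eta(s_0c_1s_1\cdots c_ns_n)=\eta(s_0\bar c_1s_1\cdots\bar c_ns_n)
\label{eq:identity}
\end{equation}
whenever all $|s_i|\ge N$ and $|s_i|\equiv-1$ for $0<i<n$.
Congruences in this proof are modulo $N$.

Choose finitely many pairs $(\alpha,\beta)$ that distinguish all distinct classes.
Consider the $2^m$ words $w$ of length $2Nm+1$ that have $a$ or $b$ at positions $N,3N,\dots,(2m-1)N$ and $a$ elsewhere.
The tuple $(\kappa(\alpha w\beta))_{(\alpha,\beta)}$ takes $2^{o(m)}$ values, so for large $m$ two words have the same tuple.
Let $c_1,\dots,c_n$ be the letters of the first at the positions where they differ.
Lemma~\ref{lem:collision} gives \eqref{eq:identity} for all $s_i$ having the lengths of the gaps around these positions.
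These lengths are at least $N$.
They are congruent to $0$ for the outer gaps and to $-1$ for the inner ones.
By \eqref{eq:stable}, \eqref{eq:identity} extends to all lengths at least $N$ with these residues.
Multiplying on both sides removes the condition on the residues of $|s_0|$ and $|s_n|$.

Now let $E=E_1aE_2=E_3bE_4$ be an $(a,b,r)$-witness, with the displayed letters at positions congruent to $r$.
In this proof, let $e=\eta(E)$ and
\[
g_a=\eta(EE_1bE_2E),\qquad g_b=\eta(EE_3aE_4E).
\]
For $c\in\{a,b\}$, let $V_c$ be the word $EEE$ with the displayed letter $c$ of the middle copy marked.
Flipping the marked letter changes its class from $e$ to $g_c$.
Applying \eqref{eq:identity} to the marked letters of $V_{c_1}\cdots V_{c_n}$ gives $e=g_{c_1}\cdots g_{c_n}$.
Thus each $g_{c_i}$ is invertible in the finite monoid $eSe$.

Let $|s|\equiv|E_1|$ and $|s'|\ge N$.
Applying \eqref{eq:identity} to $V_{c_1}\cdots V_{c_{n-1}}Esc_ns'$ gives $\eta(Esc_ns')=g_{c_n}^{-1}\eta(Es\bar c_ns')$.
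If $c_n=b$, the choice $s=E_1$, $s'=E_2E$ shows that $g_a=g_b^{-1}$.
In both cases, therefore,
\begin{equation}
\eta(Esbs')=g_a\,\eta(sas').
\label{eq:right}
\end{equation}
The mirror argument, using $c_1$, gives
\begin{equation}
\eta(s'bsE)=\eta(s'as)\,g_a
\label{eq:left}
\end{equation}
for $|s|\equiv|E_2|$ and $|s'|\ge N$.

Consider a $b$ at an interior position that is congruent to $r$ and lies outside $E$.
By \eqref{eq:right} or \eqref{eq:left}, the class is preserved if this $b$ is changed to $a$ and $E$ is simultaneously replaced by $EE_1bE_2E$.
Two words that differ by an exchange are turned into the same word by this operation.
They therefore have the same class.

\section{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}

Let $m=2N|\Y|^2$.
For a word $y$ and a residue $r$, define a graph $\mathcal H_r(y)$ on $\Y$ by joining $a$ and $b$ if the interior of $y$ contains $m$ pairwise disjoint $(a,b,r)$-witnesses.

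There is a constant $K_0\in\N$ such that distinct $a,b$ are joined whenever $\{y_k,y_{k+N}\}=\{a,b\}$ for more than $K_0$ indices $k\equiv r$ with $k$ and $k+N$ interior.
Indeed, use every second such index as a cut point, and color a pair $k<k'$ of cut points by $\eta(y_k\cdots y_{k'-1})\in S$.
For large $K_0$, Ramsey's theorem gives $m+1\ge3$ cut points with all pairs of one color.
That color is idempotent, so the $m$ consecutive factors are witnesses.
Put $K=K_0|\Y|^2$.

Let $y,y'$ have the same length, the same letters outside the interior, and the same sums \eqref{eq:moments}.
For a connected component $C$ of $\mathcal H_r(y)$, the sequence $\mathbf 1[y_k\in C]$ over interior $k\equiv r$ changes value at most $K$ times.
Hence there is a real polynomial $Q$ of degree at most $K$ that is positive at those $k$ with $y_k\in C$ and negative at the others.
Summing over interior $k\equiv r$, we have
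\[
\sum_kQ(k)\bigl(\mathbf 1[y_k\in C]-\mathbf 1[y'_k\in C]\bigr)=0.
\]
Every term is nonnegative, so $y_k$ and $y'_k$ always lie in the same component.

The letter counts at each residue also agree.
Thus $y'$ arises from $y$ by exchanging letters of a common component at congruent interior positions.
Every such exchange is a composition of exchanges of adjacent letters of $\mathcal H_r(y)$.
To see this, note that each letter on a path of the graph occurs at an interior position of residue $r$, and use $(a,b,c)\to(b,a,c)\to(c,a,b)\to(c,b,a)$ inductively along the path.
The same statements hold with $y$ and $y'$ interchanged.

The graphs $\mathcal H_r(y)$ and $\mathcal H_r(y')$, over all $r$, have at most $m$ edges in total.
We can choose one witness for each edge, in the respective word, so that all chosen intervals of positions are disjoint.
To do so, start with $m$ disjoint candidates per edge.
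Repeatedly select, among the edges not yet served, the candidate that ends first, and discard the candidates that meet it.
Each selection removes at most one candidate of every other such edge.

For $w\in\{y,y'\}$, let $w^+$ be obtained by inserting a copy of each chosen witness of $y$ immediately after its interval.
Define $w^\times$ likewise with the witnesses of $y'$, and $w^{+\times}$ with both.
Insertions preserve residues and split no chosen interval.
Writing $\sim$ for equality of classes, we obtain
\[
y\sim y^+\sim y'^{+}\sim y'^{+\times}\sim y^{+\times}\sim y^\times\sim y'^{\times}\sim y'.
\]
The first, third, fifth, and seventh steps insert or delete a second copy of an idempotent factor.
The other steps are sequences of exchanges among the original positions, and the exchange property applies to them with the inserted copies as witnesses.

\section{Proof of Theorem~\ref{thm:tri}}
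\label{app:tri}

Cost $O(t)$ is always attained by sharing the indicators additively modulo two and forwarding all shares received so far.

Suppose the exchange property holds.
Divide time into the epochs $[0,T_1),[T_1,T_2),\dots$, where $T_i=2^{2^i}$.
In the epoch ending at $T_i$, the sensor shares the indicators additively modulo $T_i^{K+2}$.
This modulus exceeds the contribution of that epoch to every sum in \eqref{eq:moments}.
At time $t$, each party sends its shares of the contributions of all epochs so far, together with its shares of the first $N$ and last $N$ letters.
By Lemma~\ref{lem:moments}, the actuator can determine $u(t)$.
For $t\ge4$, the current epoch ends at some $T_i\le t^2$, so the cost is $O(\sum_{j\le i}2^j)=O(\log t)$.
Together with Lemma~\ref{lem:exchange}, this shows that (iii) holds exactly when the exchange property fails.

Suppose again that the property holds.
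If there is no latch, the cost $O(\log t)$ and the last statement of Theorem~\ref{thm:main} force $\deg\phi=1$.
Additive sharing then gives (i).

If there is a latch, take $B_e,B_f,\alpha,\beta$ as in Appendix~\ref{app:latch}.
Suppose two of the words $\alpha B_f^jB_e^{n-j}\beta$, with indices $j<j'$, have the same $\kappa$.
Overwriting their first $j$ blocks by $B_e$ gives two words whose blocks multiply to $e$ and $f$, contrary to Lemma~\ref{lem:collision}.
Thus $\ell(t)\ge\log_2(n+1)$ at $t=|\alpha|+nN+|\beta|-1$, and (ii) holds.

The three cases are mutually exclusive, and Theorem~\ref{thm:linear} identifies case (i).

\end{document}
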